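# Overestimation versus Underestimation in the ϵ-Greedy Approach to Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The recursive ϵ-greedy algorithm REGA estimates the value of a state by the largest of several adaptively collected sample means. We ask how far this estimate can be biased in each direction. When $M$ samples are allocated equally, tied actions cause an upward bias of order $M^{-1/2}$. We show that ϵ-greedy sampling with $n$ exploratory rounds reduces the upward bias to $\sqrt n/M$, up to logarithmic factors and for all but a vanishing fraction of budgets. Its downward bias is at most of order $1/\sqrt n$. For REGA, the two rates are $M^{-3/4}$ and $M^{-1/4}$. They require nondegenerate noise, but do not depend on action gaps or on the number of states. We then show that this exchange is unavoidable. For two Gaussian actions, every adaptive sampling rule with worst-case overestimation $\mathcal O$ and underestimation $\mathcal U$ satisfies $\mathcal O(\mathcal O+\mathcal U)\ge\kappa/M$ for an absolute constant $\kappa>0$. Exploring first and then sampling greedily attains this bound, up to a constant, along the whole trade-off curve.

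**Keywords:** epsilon-greedy method; Markov decision process (MDP); maximization bias; adaptive sampling; random walks; local time

## 1. Introduction

Consider an MDP with horizon $H$, a finite state space $S$, and $K\ge2$ actions in each state. Action $a$ in state $s$ earns $R(s,a,w)\in[0,R_{\max}]$ and leads to the state $f(s,a,w)$, where $w$ is a fresh uniform random variable. The optimal values satisfy $V_H^*=0$ and

$$V_i^*(s)=\max_aQ_i^*(s,a),\qquad Q_i^*(s,a)=E\big[R(s,a,w)+V^*_{i+1}(f(s,a,w))\big].$$

Muqattash and Hu [1], building on adaptive multistage sampling [2], estimate these values by running an ϵ-greedy bandit at each visited state and returning the largest sample mean. Their algorithm, REGA, explores in round $m$ with probability of order $m^{-1/2}$. They bound its error probability when optimal actions are unique. At the larger budgets in their experiments, the classical schedule of order $1/m$ from [3] gives lower estimates than REGA, and purely greedy sampling gives lower estimates still. They leave the effect of the schedule for future work.

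Two forces act on such an estimate. Taking a maximum pushes it up, by order $M^{-1/2}$ when $M$ samples are split equally among tied actions [4]. Favoring actions that look good pushes each sample mean down [5,6]. This raises the question studied here: *how much of the maximization bias can the sampling rule alone remove, and at what cost in underestimation?*

Existing results do not resolve this competition. Shin, Ramdas and Rinaldo [7] bound the error of an adaptively chosen sample mean by the inverse square root of an effective sample size, which cannot go below $M^{-1/2}$. Wang, Chen and Lu [8] find the leading bias of each fixed arm under stable index rules. For tied arms under UCB1, it has order $(M\log M)^{-1/2}$. Their conditions exclude ϵ-greedy, and their formulas concern individual arms. Chen and Lu [9] prove a product inequality for a different pair of quantities, regret and allocation variability. Hirano and Porter [10] rule out locally asymptotically unbiased estimation of a maximum. That obstruction still allows the double estimator [4] to have no upward bias and a downward bias of order $M^{-1/2}$.

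We give the following answer.

1. Under any ϵ-greedy schedule with $n$ expected exploratory rounds, the upward biases at all budgets up to $M$ *sum* to at most $\sqrt n$ times a polylogarithmic factor, uniformly in the means (Theorem 1). The bound passes through the recursion and gives the rate $M^{-3/4}$ for REGA (Theorem 2).
2. For two Gaussian actions, any sampling rule that reduces the upward bias to $y\ll M^{-1/2}$ has a downward bias of order at least $1/(My)$ on some instance (Theorem 3). This order is attained (Theorem 4). Thus, no sampling rule gives the largest sample mean the bias guarantees of the double estimator.

The description of purely greedy sampling by boundary crossings of random walks appears in [11,12]. Our lower bound uses the Brownian representation of Robbins and Siegmund [13] and the Hunt–Stein averaging argument [14].

Section 2 specifies the algorithm, and Section 3 bounds its bias. Section 4 compares it with arbitrary sampling rules. Section 5 records what remains open.

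## 2. The Algorithm

Fix a deterministic schedule $\epsilon_m\in[0,1]$ and budgets $M_0,\dots,M_{H-1}\ge K$. The *leader* is the action with the largest sample mean, with ties broken by a fixed rule. Set $\hat V_H=0$.

> **Algorithm 1: Recursive ϵ-greedy sampling**
>
> **Input:** Stage $i<H$ and state $s$.
>
> **Sampling:** A sample of action $a$ is $R(s,a,w)+\hat V_{i+1}(f(s,a,w))$, computed with a fresh $w$ and an independent recursive call.
>
> **Initialization:** In rounds $1,\dots,K$, sample each action once.
>
> **Loop** (for $m=K+1,\dots,M_i$): With probability $\epsilon_m$, sample a uniformly random action. Otherwise, sample the leader.
>
> **Output:** $\hat V_i(s)$, the sample mean of the leader.

The initial sweep replaces the zero initialization of [1]. With $c>0$ fixed, REGA is the schedule $\epsilon_m=\min\{1,cK/\sqrt m\}$. The variants called OREGA and PGS in [1] are $\epsilon_m=\min\{1,cK/m\}$ and $\epsilon_m=0$.

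A round is *exploratory* if it belongs to the initial sweep or uses a uniformly random action. The expected number of exploratory rounds among the first $t$ is

$$n_t=K+\sum_{m=K+1}^t\epsilon_m .$$

It has order $\sqrt t$, $\log t$ and $1$ for REGA, OREGA and PGS, respectively.

## 3. Theoretical Analysis

We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $x\wedge y=\min\{x,y\}$. A centered variable $\zeta$ is $\sigma$-sub-Gaussian if $Ee^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The constant $C$ may change from line to line.

We need two estimates for the partial sums $\xi_j=\zeta_1+\dots+\zeta_j$ of i.i.d. centered variables. Both are of a classical type and are proved in Appendix A.

**Lemma 1.** *Suppose the steps are 1-sub-Gaussian with variance at least $v>0$. For $h\ge0$, an integer $r\ge1$, and $\delta\ge r^{-1/2}$,*

$$P[h+\xi_j+\delta j\ge0\text{ for all }j\le r]\le C\big(h+\sqrt{\log 2r}\big)\delta,$$

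*where $C$ depends only on $v$. For standard normal steps, $\sqrt{\log 2r}$ may be replaced by 1.*

**Lemma 2.** *Suppose the steps are standard normal. For an integer $m\ge1$ and a real $\delta$, let $\tau=\min\{j\ge m:\xi_j+\delta j<0\}$. For all integers $r\ge1$ and $j\ge m$,*

$$P[r<\tau<\infty]\le C\sqrt{m/r},\qquad 0\le E[\xi_j;\tau>j]\le C\sqrt m,$$

*where $C$ is absolute.*

We first study a single stage. The $j$th sample of action $a$ is $\mu_a+\zeta_{a,j}$. The noise variables are independent, centered and $\sigma$-sub-Gaussian, and are identically distributed within each action. Their partial sums are $\xi_{a,j}$. After $t$ rounds, let $N_a(t)$ be the number of samples of $a$, let $\hat Q_a(t)$ be their mean, and let $\ell_t$ be the leader. The bias at budget $t$ is

$$b_t=E\max_a\hat Q_a(t)-\max_a\mu_a .$$

**Lemma 3.** *For every $t\ge K$, we have $|b_t|\le3\sigma K^{3/2}/\sqrt{n_t}$.*

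**Proof.** Let $F\le N_a(t)$ count the exploratory samples of $a$. It is independent of the noise, and $F-1$ is a sum of independent Bernoulli variables with total mean $p=n_t/K-1$. Hence,

$$E[1/F]=\int_0^1Ez^{F-1}\,dz\le\int_0^1e^{-p(1-z)}\,dz\le\frac2{1+p}.$$

Doob's inequality for the reverse martingale $\xi_{a,j}/j$ gives $E\sup_{j\ge k}(\xi_{a,j}/j)^2\le4\sigma^2/k$. Therefore, $E(\hat Q_a(t)-\mu_a)^2\le8\sigma^2K/n_t$. Finally, $|b_t|\le\sum_aE|\hat Q_a(t)-\mu_a|$. □

The upward bias is usually far smaller. The reason is that two actions are rarely both well sampled and competitive. A well-sampled, nearly optimal action therefore tends to keep the lead, and its later noise enters the output almost without selection.

For the next two lemmas, normalize $\sigma=1$ and $\max_a\mu_a=0$, and assume all variances are at least $v$. Fix $M\ge K$ and condition on the set of exploratory rounds among the first $M$. Let $n$ be its size. Put $\Lambda=12\sqrt{\log M}$. For a given pair of actions, let $W_t$ be the smaller of their two sample means at time $t$.

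**Lemma 4.** *There is an event $G$ with $P[G^c]\le M^{-10}$ on which the following hold. For every action $a$,*

$$|\xi_{a,j}-\xi_{a,i}|\le\Lambda\sqrt{j-i}\qquad(0\le i<j\le M).\tag{1}$$

*For every pair of actions and every integer $j\ge2n$, if both actions have at least $j$ samples at time $u$, then*

$$W_u\ge-2W_t^--2\Lambda\sqrt n/j\qquad(u\le t\le M).\tag{2}$$

**Proof.** Each inequality in (1) fails with probability at most $2e^{-\Lambda^2/2}$.

Fix a pair. If round $u+1$ samples the member $a$ of the pair whose sample mean is strictly smaller, put $\alpha_u=1/(N_a(u)+1)$. Otherwise, put $\alpha_u=0$. Only exploratory rounds can have $\alpha_u>0$. With $\zeta^{(u+1)}$ denoting the noise in round $u+1$,

$$W_{u+1}\le(1-\alpha_u)W_u+\alpha_u\zeta^{(u+1)}.\tag{3}$$

When $\alpha_u>0$, this follows from $\mu_a\le0$. When $\alpha_u=0$, some member of the pair with sample mean $W_u$ is not sampled, so $W_{u+1}\le W_u$.

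Let $t_j$ be the first time both actions have at least $j$ samples. For $t\ge t_j$, set

$$\Pi_t=\prod_{u=t_j}^{t-1}(1-\alpha_u),\qquad Y_t=\sum_{u=t_j}^{t-1}\frac{\alpha_u\zeta^{(u+1)}}{\Pi_{u+1}},$$

and set $Y_t=0$ for $t<t_j$. We have $1\ge\Pi_t\ge1-n/j\ge1/2$. The coefficients in $Y_t$ are known before the corresponding noise is drawn, and their squares sum to at most $4n/j^2$. Thus,

$$P\big[|Y_t|>\Lambda\sqrt n/j\big]\le2e^{-\Lambda^2/8}=2M^{-18}.$$

Let $G$ be the event that (1) holds and that $|Y_t|\le\Lambda\sqrt n/j$ for all pairs, all $2n\le j\le M$ and all $t\le M$. A union bound gives the stated probability. By (3), $W_t/\Pi_t-Y_t$ is nonincreasing from time $t_j$ on, which implies (2). □

The next lemma is the key estimate.

**Lemma 5.** *Fix two actions and $1\le k\le M$. Let $\mathcal E$ be the event that, at some time $t\le M$, both have at least $k$ samples and $W_t\ge-2\Lambda/\sqrt k$. Then*

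$$P[G\cap\mathcal E]\le C\Lambda^6\sqrt{n/k},$$

*where $C$ depends only on $v$.*

**Proof.** We may assume $k\ge16n$. Put $j_r=2^{r+1}n$ for $0\le r\le J$, where $J$ is the largest index with $j_J\le\sqrt{nk}$. Then $\sqrt{nk}/2<j_J\le k/4$.

Work on $G\cap\mathcal E$. Let $a_r$ be the second of the two actions to reach $j_r$ samples. Between that moment and time $t$, its count takes every value from $j_r$ to $k$. Since $\mu_{a_r}\le0$, inequality (2) gives

$$\frac{\xi_{a_r,i}}i\ge-\frac{4\Lambda}{\sqrt k}-\frac{2\Lambda\sqrt n}{j_r}\qquad(j_r\le i\le k).\tag{4}$$

Write $a=a_J$, and let $a'$ be the other action. Let $r$ be the least index such that $a_r=\dots=a_J=a$. For each $i\ge j_r$, use (4) at the largest of the scales $j_r,\dots,j_J$ that does not exceed $i$. This gives

$$\xi_{a,i}\ge-4\Lambda\sqrt n-8\Lambda i/\sqrt k\qquad(j_r\le i\le k).\tag{5}$$

If $r\ge1$, then $a_{r-1}=a'$. Since $1/\sqrt k\le\sqrt n/j_{r-1}$, we also have

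$$\xi_{a',i}\ge-6\Lambda\sqrt n\,i/j_{r-1}\qquad(j_{r-1}\le i\le k).\tag{6}$$

Now fix $a$ and $r$, and regard (5) and (6) as events for two independent random walks. For (5), condition on $\xi_{a,j_r}$. The initial height above the boundary has expected positive part at most $C\Lambda\sqrt{j_r}$. Lemma 1 with $\delta=8\Lambda/\sqrt k$ bounds the probability by $C\Lambda^2\sqrt{j_r/k}$.

The same argument with $\delta=6\Lambda\sqrt n/j_{r-1}$ bounds the probability of (6) by $C\Lambda^2\sqrt{n/j_r}$. The product is at most $C\Lambda^4\sqrt{n/k}$. When $r=0$, event (5) alone has this bound. Summing over the two choices of $a$ and the $J+1\le C\Lambda^2$ choices of $r$ proves the lemma. □

**Theorem 1.** *Suppose every action has $\sigma$-sub-Gaussian noise with variance at least $v>0$. For all means, all schedules and all $M\ge K$,*

$$\sum_{t=K}^Mb_t^+\le C\sigma K^{5/2}\sqrt{n_M}\,\log^6M,$$

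*where $C$ depends only on $v/\sigma^2$.*

**Proof.** Normalize and condition as above. By convexity of $x^+$ and concavity of $\sqrt x$, it suffices to prove the conditional bound with $n$ in place of $n_M$.

*Step 1: Subtracting a centered variable.* Fix an action $a$, and suppress it in $N$ and $\xi$. Let $k_a$ be the largest $k\in\{0,\dots,M\}$ with $|\mu_a|\sqrt k\le\Lambda$, and put $g(j)=\mathbf 1\{j\le k_a\}/j$. On $G$,

$$\hat Q_a(t)\le\xi_{N(t)}\,g(N(t)).\tag{7}$$

For $N(t)\le k_a$, this follows from $\mu_a\le0$. For $N(t)>k_a$, the left side is negative by (1).

Let $\mathcal D=\{n,2n,4n,\dots\}\cap[1,k_a]$. For $k\in\mathcal D$, let $T_k$ be the first time at which $N=k$, and put $\eta_k(t)=\xi_{N(t)\wedge2k}-\xi_{N(t)\wedge k}$. Whenever $N(t)\le k_a$,

$$\xi_{N(t)}=\xi_{N(t)\wedge n}+\sum_{k\in\mathcal D}\eta_k(t).$$

If $a$ received every sample after time $T_k$, its count at time $t$ would be $k+t-T_k$. Define

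$$\Psi_a(t)=\sum_{k\in\mathcal D}\mathbf 1\{T_k\le t\}\,\eta_k(t)\,g(k+t-T_k).$$

The weight of $\eta_k(t)$ is known at time $T_k$, before any of its increments is drawn. Hence, $E\Psi_a(t)=0$. By (1) and (7), on $G$ we have

$$\mathbf 1\{\ell_t=a\}\hat Q_a(t)-\Psi_a(t)\le\Gamma_a(t):=\Lambda\sqrt n\,\frac{\mathbf 1\{\ell_t=a\}}{N(t)}+\Lambda\sum_{k\in\mathcal D}\sqrt k\,d_k(t),$$

where

$$d_k(t)=\mathbf 1\{T_k\le t\}\,\big|\mathbf 1\{\ell_t=a\}g(N(t))-g(k+t-T_k)\big|.$$

On $G^c$, use the bound $\max_a\hat Q_a(t)-\sum_a\Psi_a(t)\le2M^2\max_{a,\,j\le M}|\zeta_{a,j}|$ and the Cauchy–Schwarz inequality. As $\Gamma_a(t)\ge0$, we obtain

$$b_t^+\le\sum_aE[\Gamma_a(t);G]+2M^{-2}.\tag{8}$$

*Step 2: Summing over budgets.* The leader is sampled in the next round with conditional probability at least $1/K$. Therefore,

$$E\sum_{t=K}^M\frac{\mathbf 1\{\ell_t=a\}}{N(t)}\le1+K\sum_{j=1}^M\frac1j\le CK\Lambda^2.\tag{9}$$

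Next, $g$ is nonincreasing and $N(t)\le k+t-T_k$ for $t\ge T_k$. With all sums restricted to $T_k\le t\le M$, it follows that

$$\sum_td_k(t)=\sum_{t:\,\ell_t=a}g(N(t))-\sum_tg(k+t-T_k)+2\sum_{t:\,\ell_t\ne a}g(k+t-T_k).$$

From the first sum on the right, discard the times followed by an exploratory round. They contribute at most $n/k$. The remaining times have distinct values of $N(t)$ in $[k,k+M-T_k]$, so their contribution is at most the second sum. Let $L_k$ count the times in $[T_k,M]$ with $\ell_t\ne a$. Then

$$\sum_td_k(t)\le\frac nk+2\sum_{r=1}^{L_k}\frac1{k+r-1}.\tag{10}$$

*Step 3: Bounding the time spent out of the lead.* We claim that

$$P[G,\ L_k\ge r]\le CK^{3/2}\Lambda^6\sqrt{n/(r\wedge k)}.\tag{11}$$

We may assume $r\ge2Kn$. If $L_k\ge r$, some action $a'\ne a$ leads at $r/K$ or more times in $[T_k,M]$. At the last of these times, it has at least $r/K-n\ge r/(2K)$ samples. On $G$, since $k\le k_a$, at that time we also have

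$$\hat Q_{a'}\ge\hat Q_a\ge-2\Lambda/\sqrt k.$$

Thus, the event of Lemma 5 occurs for $\{a,a'\}$ with $\lceil(r\wedge k)/(2K)\rceil$ in place of $k$. A union bound over $a'$ proves (11).

Since $k\ge n$, inequalities (10) and (11) give

$$E\Big[\sum_td_k(t);G\Big]\le CK^{3/2}\Lambda^8\sqrt{n/k}.$$

There are at most $C\Lambda^2$ scales in $\mathcal D$. Combining this with (8) and (9), and summing over $a$, yields $\sum_tb_t^+\le CK^{5/2}\Lambda^{11}\sqrt n$. Finally, $\Lambda^{11}\le C\log^6M$. □

We now return to the MDP. Ties and arbitrarily small action gaps are allowed, but the one-step returns must be random.

**Assumption 1.** *There is $v>0$ such that $\operatorname{Var}\big[R(s,a,w)+V^*_{i+1}(f(s,a,w))\big]\ge v$ for all $i$, $s$ and $a$.*

The proof below uses only boundedness of the rewards, not their sign. One can therefore enforce the assumption, without changing $V^*$, by adding independent bounded centered noise to each simulated reward.

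Write $\mathrm{Bias}_i(s)=E\hat V_i(s)-V_i^*(s)$. This depends on the budgets $M_i,\dots,M_{H-1}$.

**Theorem 2.** *Under Assumption 1, there is a constant $C$, depending only on $K$, $H$, $R_{\max}$ and $v$, with the following property. Suppose $n_M\ge C$, and let each budget range over $\{M+1,\dots,2M\}$. For every initial state $s_0$ and every budget vector,*

$$|\mathrm{Bias}_0(s_0)|\le C/\sqrt{n_M}.\tag{12}$$

*Moreover,*

$$\frac1{M^H}\sum_{M_0,\dots,M_{H-1}}\mathrm{Bias}_0(s_0)^+\le C\,\frac{\sqrt{n_{2M}}\,\log^6M}M.\tag{13}$$

**Proof.** Fix a stage $i$, a state $s$ and the later budgets. The samples of action $a$ are i.i.d., lie in $[0,HR_{\max}]$, and have mean

$$\mu_a=Q_i^*(s,a)+E\,\mathrm{Bias}_{i+1}(f(s,a,w)).$$

By Hoeffding's lemma, this is a single-stage problem with $\sigma=HR_{\max}/2$. Its distributions do not depend on $M_i$. If $b_t$ is its bias at budget $t$, then

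$$\mathrm{Bias}_i(s)=b_{M_i}+\max_a\mu_a-V_i^*(s).\tag{14}$$

Lemma 3 and backward induction prove (12) at every stage and state.

The variance of a sample is at least the variance of its conditional mean given $w$. That conditional mean differs from $R(s,a,w)+V_{i+1}^*(f(s,a,w))$ by at most $C/\sqrt{n_M}$. For large enough $n_M$, the variance is therefore at least $v/4$, and Theorem 1 applies. By (14),

$$\mathrm{Bias}_i(s)^+\le b_{M_i}^++\sum_aE\,\mathrm{Bias}_{i+1}(f(s,a,w))^+ .$$

Let $A_i$ be the maximum over $s$ of the average of $\mathrm{Bias}_i(s)^+$ over budgets. The law of $f(s,a,w)$ does not depend on the budgets, so

$$A_i\le C\sqrt{n_{2M}}\,(\log^6M)/M+KA_{i+1}.$$

Since $A_H=0$, this proves (13). □

For REGA and large $M$, Markov's inequality shows that all but a fraction $1/\log M$ of the budget vectors satisfy

$$-CM^{-1/4}\le E\hat V_0(s_0)-V_0^*(s_0)\le CM^{-3/4}\log^7M,$$

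where $C$ now also depends on $c$. If the budgets are drawn uniformly at random before the run, then (13) bounds the upward bias with no exceptions.

## 4. Comparison with Arbitrary Sampling Rules

The two rates in Theorem 2 have product $1/M$, up to logarithms, for the schedules of [1]. We now show that this product cannot be reduced while keeping the upward bias well below $M^{-1/2}$, even in a single stage.

### 4.1. The Two-Action Gaussian Problem

There are two actions with distributions $N(\mu_1,1)$ and $N(\mu_2,1)$. A *sampling rule* first samples each action once. It then chooses further actions and a stopping time $T\le M$ in any adaptive, possibly randomized, way. Its output $\hat V$ is the larger sample mean. Put $\mu^*=\max\{\mu_1,\mu_2\}$ and $b(\mu)=E_\mu\hat V-\mu^*$, and define

$$\mathcal O=\sup_\mu b(\mu)^+,\qquad\mathcal U=\sup_\mu b(\mu)^-,\qquad\beta=\sup_\theta b(\theta,\theta)\le\mathcal O .$$

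These are finite because $|\hat V-\mu^*|\le\max_{a,\,j\le M}|\zeta_{a,j}|$. Let $\mathrm{Err}$ be the event that the worse action leads at time $T$, and let $\Phi$ be the standard normal distribution function.

### 4.2. Results

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that every sampling rule has $\beta>0$ and satisfies*

$$\sup_{|\mu_1-\mu_2|=\Delta}P_\mu[\mathrm{Err}]\ge\Phi\big(-\sqrt{\pi/2}\,M\beta\Delta\big)\quad\text{for all }\Delta>0,\tag{15}$$

$$\beta(\beta+\mathcal U)\ge\kappa/M.\tag{16}$$

**Proof.** Call a rule *invariant* if its decisions use the observations only through their differences. We treat such rules in Steps 1–3.

*Step 1: Brownian representation.* We recall the argument of [13]. Write $\mu=(\theta+\delta/2,\theta-\delta/2)$. Let $X_t$ be the observation in round $t$. Let $\bar X_t$ and $\bar\zeta_t$ be the averages of the first $t$ observations and of their noise terms. Set

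$$I_t=\frac{N_1(t)N_2(t)}t,\qquad Z_t=I_t\big(\hat Q_1(t)-\hat Q_2(t)\big),\qquad I_1=Z_1=0.$$

Let $\mathcal G_t$ be generated by the rule's internal randomness and the differences of the first $t$ observations. For fixed $\delta$, we may equivalently use the differences of the noise terms. By normality, $\bar\zeta_t$ is independent of $\mathcal G_t$. Since $\{T=t\}\in\mathcal G_t$, we have $E\bar\zeta_T=0$.

If round $t+1$ samples action 1, then

$$Z_{t+1}-Z_t=\frac{N_2(t)}{t+1}(X_{t+1}-\bar X_t),\qquad I_{t+1}-I_t=\frac{N_2(t)^2}{t(t+1)}.$$

Given $\mathcal G_t$, the first increment is normal with mean $\delta(I_{t+1}-I_t)$ and variance $I_{t+1}-I_t$. The same holds for action 2. The increments of $Z$ and the internal randomness determine all differences of observations. We can therefore construct the run so that $Z_t=B_{I_t}$, where $B$ is a Brownian motion with drift $\delta$ under $P_\delta$. The time $\tau=I_T$ is a bounded, possibly randomized, stopping time whose definition does not depend on $\delta$.

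Put $D=B_\tau/\tau$, and let $p$ be the fraction of samples given to the action that trails at time $T$. Then $\hat V=\bar X_T+p|D|$, which gives

$$\hat V-\mu^*=\bar\zeta_T-|\delta|\mathbf 1_{\mathrm{Err}}+p\operatorname{sgn}(D)(D-\delta).\tag{17}$$

At $\delta=0$, we obtain

$$\beta=E_0[p|D|]=E_0\frac{|B_\tau|}{N_{\ell_T}(T)}\ge\frac{E_0|B_\tau|}M.\tag{18}$$

In Steps 2 and 3, let $\bar\beta$ be any positive upper bound on $\beta$.

*Step 2: The error probability.* Let $\bar P=(P_\Delta+P_{-\Delta})/2$ and $\psi(t)=e^{-\Delta^2t/2}$. Let $L$ be the local time of $B$ at zero, normalized so that $|B|-L$ is a $P_0$-martingale. The likelihood ratio of $P_\delta$ to $P_0$ at time $\tau$ is $e^{\delta B_\tau-\delta^2\tau/2}$, and $B_\tau\ne0$ almost surely. The Itô–Tanaka formula [15] gives

$$2\bar P[\mathrm{Err}]=E_0\big[e^{-\Delta|B_\tau|}\psi(\tau)\big]=1-\Delta E_0\int_0^\tau\psi\,dL.\tag{19}$$

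Choose $u=\pi M^2\bar\beta^2/2$. By (18),

$$E_0L_\tau\le M\bar\beta=\sqrt{2u/\pi}=E_0L_u .$$

The function $\psi-\psi(u)$ is positive before $u$ and negative afterwards. Hence, on every path,

$$\int_0^\tau(\psi-\psi(u))\,dL\le\int_0^u(\psi-\psi(u))\,dL .$$

The last two displays imply $E_0\int_0^\tau\psi\,dL\le E_0\int_0^u\psi\,dL$. Formula (19) also holds for the sign of $B$ at the fixed time $u$, where the error probability is $\Phi(-\Delta\sqrt u)$. Thus,

$$\bar P[\mathrm{Err}]\ge\Phi\big(-\sqrt{\pi/2}\,M\bar\beta\Delta\big).\tag{20}$$

*Step 3: The downward bias.* Take $\Delta=x/(M\bar\beta)$, where $x>0$ is a small constant. We must show that the last term of (17) cannot offset the selection errors. Let $\rho=\inf\{t:\Delta|B_t|=1\}$. On $\{\tau<\rho\}$, the contribution of that term under $\bar P$ is

$$E_0\Big[p\big(|D|\cosh(\Delta B_\tau)-\Delta\sinh(\Delta|B_\tau|)\big)\psi(\tau);\ \tau<\rho\Big]\le\beta\cosh1\le2\bar\beta .$$

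Optional stopping and (18) give $P_0[\rho\le\tau]\le x$. Changing measure at time $\rho$ gives $\bar P[\rho\le\tau]\le2x$. On this event, the term is at most $\sup_{t\ge\rho}|B_t/t-\delta|$. By scaling and symmetry, this supremum is distributed as $\Delta Y$, where

$$Y=\sup_{t\ge\rho_1}|\tilde B_t|/t,\qquad\rho_1=\inf\{t:|\tilde B_t+t|=1\},$$

and $\tilde B$ is a standard Brownian motion. We have

$$Y\le\rho_1^{-1}\sup_{t\le1}|\tilde B_t|+\sup_{t\ge1}|\tilde B_t|/t .$$

The reflection principle and time inversion show that $\rho_1^{-1}$ and both suprema have moments of every order. So $EY^2$ is a finite absolute constant. By (17), (20) and the Cauchy–Schwarz inequality,

$$\bar E[\hat V-\mu^*]\le-\Delta\Phi\big(-\sqrt{\pi/2}\,x\big)+2\bar\beta+C\Delta\sqrt x\le-\frac x{4M\bar\beta}+2\bar\beta,\tag{21}$$

once $x$ is a sufficiently small absolute constant.

*Step 4: General rules.* Given any rule, draw $\Theta\sim N(0,\nu^2)$ and run the rule on $X_t-X_1+\Theta$. This defines an invariant rule. The original rule sees the same noise array $(\zeta_{a,j})$ and the same gap, but with midpoint $\theta'=\Theta-\zeta_{1,1}-\delta/2$.

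The joint law of $\theta'$ and the noise is within total variation distance $C(1+|\delta|)/\nu$ of the law under which $\theta'\sim N(0,\nu^2)$ is independent of the noise. Also, $|\hat V-\mu^*|\le\max_{a,\,j\le M}|\zeta_{a,j}|$. For fixed $\delta$, the bias and error probability of the invariant rule therefore differ by $o(1)$, as $\nu\to\infty$, from those of the original rule averaged over $\theta\sim N(0,\nu^2)$.

By (18), this implies $\beta\ge0$. For any $\bar\beta>\beta$ and all large $\nu$, the invariant rule has bias at most $\bar\beta$ at a tie, so (20) and (21) apply to it. Let $\nu\to\infty$ and then $\bar\beta\downarrow\beta$. We obtain (15) and $\beta(\mathcal U+2\beta)\ge x/(4M)$, which gives (16) and $\beta>0$. □

The bound (16) is attained by the explore-first greedy procedure of [12], stopped at a random budget.

**Theorem 4.** *Let $m$ be an integer with $1\le m\le M/8$. Sample each action $m$ times, and then always sample the leader. Stop at an independent time $T$ that is uniform on the integers in $(M/2,M]$. For an absolute constant $C$,*

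$$\mathcal O\le C\sqrt m/M,\qquad\mathcal U\le2/\sqrt m .$$

**Proof.** The bound on $\mathcal U$ follows from Doob's inequality for the best action, as in Lemma 3. For the bound on $\mathcal O$, take $\mu^*=0$ and define

$$q_{a,j}=\mu_a+\frac{\xi_{a,j}}j,\qquad\underline q_{a,j}=\min_{m\le i\le j}q_{a,i},\qquad\tau_a(y)=\min\{i\ge m:q_{a,i}<y\}.$$

Ties have probability zero. Fix $a$ and $j\ge m$, let $a'$ be the other action, and put $i=\tau_{a'}(\underline q_{a,j})$. In the unstopped procedure, $a$ cannot lead with $j$ samples until $a'$ has $i$ samples. Conversely, $a'$ cannot go beyond $i$ samples while $a$ has at most $j$. Thus, $a$ leads with $j$ samples exactly at time $j+i$, and never does so if $i=\infty$. Since $\mu_a\le0$,

$$E\hat V\le\frac1{\lceil M/2\rceil}\sum_a\sum_{j=m}^M\frac1j\,E\big[\xi_{a,j};\ M/2<j+\tau_{a'}(\underline q_{a,j})\le M\big].\tag{22}$$

For $j\le M/4$, condition on the samples of $a$. By Lemma 2, the event in (22) has conditional probability at most $C\sqrt{m/M}$. As $E|\xi_{a,j}|\le\sqrt j$, these terms of the double sum total at most $C\sqrt m$.

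For $j>M/4$, condition on the samples of $a'$. The event $\{\tau_{a'}(y)\le r\}$ equals $\{y>\underline q_{a',r}\}$, and is empty if $r<m$. The indicator in (22) is therefore a difference of two indicators of the form $\mathbf 1\{\underline q_{a,j}>y\}$. Lemma 2 with $\delta=\mu_a-y$ gives

$$0\le E[\xi_{a,j};\ \underline q_{a,j}>y]\le C\sqrt m .$$

Since $\sum_{M/4<j\le M}1/j\le C$, these terms also total at most $C\sqrt m$. □

**Corollary 1.** *There are absolute constants $C_1,\kappa_1>0$ such that, whenever $C_1/M\le y\le\kappa_1/\sqrt M$,*

$$\frac{\kappa_1}{My}\le\inf_{\text{rules with }\mathcal O\le y}\mathcal U\le\frac{C_1}{My}.$$

**Proof.** By (16), $\mathcal U\ge\kappa/(My)-y$, which gives the lower bound. For the upper bound, use Theorem 4 with $m=\lfloor(My/C)^2\rfloor$. □

We can now place the ϵ-greedy schedules on this curve. These rules are invariant, so their bias at a tie does not depend on the common mean. Write $\beta_t$ and $\mathcal U_t$ for the values of $\beta$ and $\mathcal U$ at the fixed budget $t$.

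**Corollary 2.** *Let the schedule be nonincreasing, let $M$ be sufficiently large, and suppose $n_M\le M/\log^{15}M$. For all but a fraction $1/\log M$ of the budgets $t\in(M,2M]$,*

$$\frac{\sqrt{n_M}}{CM}\le\beta_t\le\frac{C\sqrt{n_M}\log^7M}M,\qquad\frac1{C\sqrt{n_M}\log^7M}\le\mathcal U_t\le\frac C{\sqrt{n_M}},$$

*where $C$ is absolute.*

**Proof.** Lemma 3 gives the upper bound on $\mathcal U_t$. Together with (16) and $n_M\le M$, it gives the lower bound on $\beta_t$. Since $n_{2M}\le2n_M$, Theorem 1 and Markov's inequality give the upper bound on $\beta_t$. Finally, (16) gives $\mathcal U_t\ge\kappa/(t\beta_t)-\beta_t$, and the hypothesis on $n_M$ makes the subtracted term negligible. □

**Table 1.** Bias for two Gaussian actions. The orders are exact up to powers of $\log M$, for all but a vanishing fraction of budgets.

| Schedule | Overestimation at a tie | Worst-case underestimation |
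|---|---|---|
| $\epsilon_m=m^{-\gamma}$, $0<\gamma<1$ | $M^{-(1+\gamma)/2}$ | $M^{-(1-\gamma)/2}$ |
| REGA | $M^{-3/4}$ | $M^{-1/4}$ |
| OREGA and PGS | $M^{-1}$ | $1$ |

## 5. Discussion

Adaptive sampling can reduce the maximization bias from order $M^{-1/2}$ all the way to order $1/M$. Each factor gained must be paid for by the same factor in worst-case underestimation. The exploration schedule selects a point on this curve, and the polynomially decaying ϵ-greedy schedules lie on it up to logarithms.

This gives a worst-case answer to the question about schedules raised in [1]. The $1/m$ schedule removes nearly all overestimation, and for that reason its worst-case underestimation cannot decay like any power of $M$. The ordering is consistent with the experiments in [1], although we prove nothing about that particular benchmark.

Some questions remain open. Theorems 1 and 2 control the upward bias at most budgets, and the exceptional budgets may depend on the instance. We have not shown that REGA attains the exponent $3/4$ at every budget. Our lower bounds use Gaussian rewards, which Theorem 1 covers but the bounded model of Theorem 2 does not. We also do not know whether Assumption 1 can be dropped, and we have not optimized the logarithms or the dependence on $K$ and $H$.

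## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\lambda=16\delta/v$. Let $l=\sqrt{\log2r}$, or $l=1$ in the normal case. We may assume that $\lambda l$ is below a small constant depending on $v$, since otherwise the claim is trivial.

The third absolute moment of a step is bounded by an absolute constant. The inequality $e^z\ge1+z+z^2/2+z^3/6$ therefore gives $Ee^{-\lambda\zeta_1}\ge1+\lambda^2v/4\ge e^{\lambda^2v/8}$. Since $v\le1$,

$$\varphi:=Ee^{-\lambda(\zeta_1+\delta)}\ge e^{\lambda\delta}\ge e^{1/r}.$$

Let $Y_j=h+\xi_j+\delta j$, let $\tau$ be the first time it is negative, and let $\Omega=-Y_\tau\mathbf 1\{\tau\le r\}$. Stopping the martingale $e^{-\lambda Y_j}\varphi^{-j}$ at $\tau\wedge r$ gives

$$e^{-\lambda h}\le e^{-1}P[\tau>r]+P[\tau\le r]+E[e^{\lambda\Omega}-1].$$

Consequently,

$$(1-e^{-1})P[\tau>r]\le\lambda h+E[e^{\lambda\Omega}-1].\tag{A1}$$

We have $\Omega\le\max_{j\le r}|\zeta_j|$, so $P[\Omega>z]\le2re^{-z^2/2}$. For normal steps, $\Omega$ is stochastically dominated by $|\zeta_1|$, because this is true of the conditional excess of a standard normal variable over any nonnegative threshold. In both cases, $Ee^{\Omega/l}\le C$. By convexity,

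$$E[e^{\lambda\Omega}-1]\le\lambda l\,E[e^{\Omega/l}-1]\le C\lambda l .$$

Substituting this into (A1) proves the lemma. □

**Proof of Lemma 2.** First take $\delta=0$ and $r\ge2m$. Condition on $\xi_m$ and apply Lemma 1 to the next $r-m$ steps, with slope $(r-m)^{-1/2}$. This gives $P[\tau>r]\le C\sqrt{m/r}$. The bound is trivial for $r<2m$, and it extends to $\delta<0$ by monotonicity.

Now let $\delta>0$ and $Y_j=\xi_j+\delta j$. On $\{\tau<\infty\}$, the likelihood ratio of this walk to the driftless walk is $e^{\delta Y_\tau-\delta^2\tau/2}\le e^{-\delta^2\tau/2}$. Hence,

$$P[r<\tau<\infty]\le C\sqrt{m/r}\,e^{-\delta^2r/2},\qquad P[\tau<\infty]\le e^{-\delta^2/2}.$$

This proves the first assertion. Summing over $r$ also gives, for every real $\delta$,

$$\delta^+E[\tau;\tau<\infty]\le C\sqrt m.\tag{A2}$$

Both $\xi_j$ and $\mathbf 1\{\tau>j\}$ are nondecreasing functions of independent steps, so Harris's inequality gives $E[\xi_j;\tau>j]\ge0$. By optional stopping,

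$$E[\xi_j;\tau>j]=-E[\xi_\tau;\tau\le j]\le\delta^+E[\tau;\tau<\infty]+E\big[(\xi_\tau+\delta^+\tau)^-;\tau<\infty\big].$$

In the last expectation, the event $\{\tau=m\}$ contributes at most $E|\xi_m|\le\sqrt m$. On $\{\tau>m\}$, the integrand vanishes unless $\tau$ is also the first $i\ge m$ with $\xi_i+\delta^+i<0$. It is then the overshoot of a normal walk with nonnegative drift, which contributes at most 1 by the preceding proof. Together with (A2), this proves the second assertion. □
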